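# The Signal-to-Noise Price of Tightness for Score Function Gradient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed model, the OVIS gradient estimator of the importance weighted bound (IWAE) has a Signal-to-Noise ratio (SNR) of order $\sqrt K$ in the number of particles. When the weights degenerate, its authors recommend a looser Rényi bound. We determine how good such a trade can be for unbiased black-box estimators based on independent particles.

In a Gaussian model whose log-weight variance is much larger than $\log K$, we prove a ceiling on the directional SNR of all convex monotone bounds. As $K\to\infty$, OVIS applied to an explicit rank-weighted bound attains it, including the constant. At the tightness of the $n$-particle IWAE, the optimal squared SNR is asymptotic to $K/W_n$, where $W_n\sim e^{\gamma_E-1}n/\log n$ and $\gamma_E$ is Euler's constant. The $K$-particle Rényi bound achieves only $K/n^{8+o(1)}$, whatever the control variate. The same optimum holds for product Bernoulli models in the high-dimensional limit.

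For arbitrary models, we construct a bound that equals IWAE whenever the effective sample size is at least $m$. For bounded scores and log-weight range $R$, its gradient variance is $O((1+R)^2/m)$. This worst-case guarantee is optimal, up to a constant, among smooth bounds that are always as tight as IWAE with $K/m$ particles.

## 1 Introduction

Importance weighting tightens the evidence lower bound (ELBO) [2], but it can make the gradient of the inference network hard to estimate [3]. The difficulty matters most for discrete latent variables, where one relies on score function estimators such as VIMCO [4]. Liévin et al. [1] introduced the control variates OVIS, which give an SNR of order $\sqrt K$. Daudel et al. [5] proved this rate under moment conditions.

These results fix the model and let $K$ grow. In the belief network experiments of [1], however, the effective sample size (ESS) stays between 1 and 3.5. Both [1] and [5] respond to low ESS by tempering the weights, which gives up tightness for a better gradient. This raises two questions. How much tightness must be given up if both the bound and the control variate are free? And is tempering a good way to give it up?

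We make three contributions, all for unbiased black-box estimators based on independent particles:

1. A non-asymptotic ceiling on the directional SNR of convex monotone bounds in a Gaussian model with degenerate weights.
2. A rank-weighted bound that attains the ceiling as $K\to\infty$, and the exact limiting loss of the Rényi bound. The ceiling and its attainment extend to product Bernoulli models in the high-dimensional limit.
3. A bound for arbitrary models that agrees with IWAE at high ESS and has an order-optimal worst-case variance guarantee.

## 2 Optimizing Multi-Sample Bounds

**Bounds.** Draw $z_1,\dots,z_K$ independently from $q_\phi(z|x)$ and write

$$w_k=\frac{p(x,z_k)}{q_\phi(z_k|x)},\qquad \ell_k=\log w_k,\qquad h_k=\nabla_\phi\log q_\phi(z_k|x),\qquad \hat Z=\frac1K\sum_k w_k .$$

Log-weights and scores are assumed square integrable. The ESS is $(\sum_k w_k)^2/\sum_k w_k^2$.

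A *bound* is a Lipschitz function $F:\mathbb R^K\to\mathbb R$ such that $F(\ell+t\mathbf 1)=F(\ell)+t$ and $\mathcal L_F:=\mathbb E F(\ell)\le\log p(x)$ in every model. In particular, $F(0)\le0$. For discrete models we also require $F\in C^1$. The derivatives $v_k=\partial_kF$ sum to one, and $F$ is *monotone* if they are nonnegative.

The following bounds are convex and monotone:

- IWAE, $F=\log\hat Z$, whose mean is $\mathcal L_K$. The ELBO is $\mathcal L_1$.
- The Rényi bound $F=(1-\alpha)^{-1}\log\big(K^{-1}\sum_k w_k^{1-\alpha}\big)$ for $0\le\alpha<1$ [1, 6].
- Averages of these bounds over subsets of particles [3, 11].

**Score function estimator.** The quantity to be estimated is

$$\nabla_\phi\mathcal L_F=\mathbb E\Big[\sum_k d_kh_k\Big],\qquad d_k=F(\ell)-v_k. \tag{1}$$

As in [1], we take the interchange of derivative and expectation for granted in general models. Our variance statements concern the right-hand side of (1).

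**Control variates.** A *black-box estimator* $g$ is a function of $N\ge K$ independent pairs $(\ell_k,h_k)$ and an independent random seed. It must be unbiased for (1) in the model under study. It must also stay unbiased when the law of one pair is reweighted by a density $\varrho$ that is bounded above, bounded away from zero, and preserves $\mathbb Eh=0$. Such a law comes from another model, with joint density $\varrho p$ and proposals proportional to $\varrho q_\phi$.

This class contains every integrable estimator $\sum_k(d_k-c_k)h_k$ with $c_k$ independent of particle $k$. The control variates may be matrices, and may be tuned with full knowledge of the model. One example is $\mathrm{OVIS}_{\mathrm{MC}}$ [1], where $c_k$ averages $d_k$ over $S$ auxiliary replacements of $z_k$, so that $N=K+S$. The class excludes pathwise estimators and correlated sampling.

**Signal-to-Noise Ratio.** Let $\phi\in\mathbb R^D$ with $D\ge2$, and let $g_\perp$ be the part of $g$ orthogonal to the true gradient. We use a mean-square version of the directional SNR of [3], normalized per direction:

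$$\mathrm{SNR}_\perp^2=\frac{\|\mathbb Eg\|^2}{\mathbb E\|g_\perp\|^2/(D-1)} .$$

Replacing $\mathbb E\|g_\perp\|^2$ by the total variance can only lower this ratio. We call $N/\mathrm{SNR}_\perp^2$ the *cost* of the estimator.

## 3 Analysis of the Signal-to-Noise Ratio at Low ESS

**Gaussian model.** Let $q_\phi=\mathcal N(\phi,I_D)$, let the posterior be $\mathcal N(\mu,I_D)$, and put $\sigma=\|\mu-\phi\|$. Then $\ell_k=\mathcal L_1+\sigma\xi_k$, where $\xi_k=h_k^\top(\mu-\phi)/\sigma$ is standard normal. The weights degenerate when $\sigma^2\gg\log K$.

The *gain* of a bound over the ELBO, and its *slope*, are

$$\Delta(\sigma)=\mathcal L_F-\mathcal L_1=\mathbb EF(\sigma\xi_1,\dots,\sigma\xi_K),\qquad \Delta'(\sigma)=\mathbb E\sum_k v_k\xi_k .$$

The gain of $\mathcal L_n$ lies between $a_n\sigma-\log n$ and $a_n\sigma$, where $a_n=\mathbb E\max_{k\le n}\xi_k$. We therefore measure gains in units of $\sigma$.

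**The cost function.** For a standard normal $\xi$ and $a>0$, define

$$W(a)=\inf\big\{\operatorname{Var}\psi(\xi):\ \psi'\ge0,\ \ \mathbb E\psi'(\xi)=1,\ \ \mathbb E[\xi\psi'(\xi)]\ge a\big\}, \tag{2}$$

where $\psi$ is locally absolutely continuous. Appendix B solves this problem. For $c\in\mathbb R$, put

$$A_c=\frac{\mathbb E(c-\xi)_+^2}{\mathbb E(c-\xi)_+},\qquad \psi_c(y)=(y-c)_+^2+A_c(y-c)_+ .$$

As $c$ varies, the entire graph of $W$ is traced by

$$a=\frac{\mathbb E[\xi\psi_c'(\xi)]}{\mathbb E\psi_c'(\xi)},\qquad W(a)=\frac{a+A_c-2c}{\mathbb E\psi_c'(\xi)} . \tag{3}$$

**Theorem 1 (SNR ceiling).** *In the Gaussian model, let $K\ge2$, $a>0$ and $\sigma>2\sqrt{\log K}+1$. If a monotone bound has slope at least $a$, then every black-box estimator satisfies*

$$\mathrm{SNR}_\perp^2\le\frac{N}{W(a)}\left(1-\frac{2\sqrt{\log K}+1}{\sigma}\right)^{-2}.$$

*In particular, this holds for every convex monotone bound with gain at least $a\sigma$.*

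The proof is in Appendices A and B. The ceiling holds at the given proposal, even if the bound and the control variate were designed for it. Convexity is used only to pass from gain to slope.

## 4 Optimal Bounds

**A rank-weighted bound.** Let $r_c=\psi_c'/\mathbb E\psi_c'(\xi)$. Divide the real line into consecutive intervals $I_1,\dots,I_K$ of equal Gaussian probability. With $\ell_{(1)}\le\dots\le\ell_{(K)}$ and $0\log0=0$, set

$$F_c(\ell)=\sum_j\omega_j\big(\ell_{(j)}-\log(K\omega_j)\big),\qquad \omega_j=\mathbb E\big[r_c(\xi)\mathbf 1\{\xi\in I_j\}\big]. \tag{4}$$

Jensen's inequality gives $F_c\le\log\hat Z$, so this is a valid bound in every model. It is monotone, and it is convex because the $\omega_j$ are nondecreasing.

**Theorem 2 (exact frontier).** *In the Gaussian model, fix $a>0$. Let $K\to\infty$ with $\sigma^2/\log K\to\infty$, and let $N=K+S$ with $S\to\infty$ and $S/K\to0$. Consider bounds with gain at least $a\sigma$, together with all their black-box estimators.*

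1. *Over convex monotone bounds, the infimum of the cost tends to $W(a)$. It is approached by $\mathrm{OVIS}_{\mathrm{MC}}$ applied to the bounds (4).*
2. *Over $K$-particle Rényi bounds, the infimum of the cost tends to*
$$W_{\mathrm R}(a)=\frac{e^{4a^2}-1}{4a^2}.$$

The proof is in Appendix C. Both functions are continuous, so the requirement $\mathcal L_F\ge\mathcal L_n$, for fixed $n$, corresponds to $a=a_n$. As $n\to\infty$,

$$W(a_n)\sim e^{\gamma_E-1}\frac{n}{\log n},\qquad W_{\mathrm R}(a_n)=n^{8+o(1)} . \tag{5}$$

In this regime the control variate of [1] is therefore enough to reach the optimum. The room for improvement lies in the choice of objective.

**Discrete latent variables.** Let $z\in\{0,1\}^D$. Take the proposal and the posterior to be product Bernoulli distributions with fixed success probabilities $0<q_0<p_0<1$, and differentiate with respect to the $D$ proposal logits. Now $\sigma^2:=\operatorname{Var}\ell_1$ is proportional to $D$.

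**Corollary 3.** *In this model, fix $a>0$, $K$ and $N$, and let $D\to\infty$. Black-box estimators of convex monotone bounds with gain at least $a\sigma$ satisfy $\limsup\mathrm{SNR}_\perp^2\le N/W(a)$. Smoothed versions of (4) with $\mathrm{OVIS}_{\mathrm{MC}}$ approach the cost $W(a)$ when $K$ and $S$ subsequently grow as in Theorem 2.*

**Monotonicity is needed.** Let $\bar\ell$ and $\hat s$ be the empirical mean and standard deviation of the log-weights. The bound

$$F=\min\{\bar\ell+a\hat s,\ \log\hat Z\} \tag{6}$$

can have negative $v_k$. In the regime of Theorem 2, it has gain $(a+o(1))\sigma$ and cost at most $1+a^2+o(1)$ (Appendix C). For large $a$ this is far below $W(a)$. The saving relies on the Gaussian shape of the log-weights, and Theorem 5 shows that no such saving is possible in the worst case over models.

**A bound for arbitrary models.** Let $K=mn$ with integers $m,n\ge2$. Averaging $m$ independent $n$-particle bounds reduces the variance, but its mean remains $\mathcal L_n$ even when the ESS is high. We construct a bound that controls the variance and reverts to the full IWAE at high ESS.

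Let $\Lambda(y)=\int_0^y\min\{1,(2-t)_+\}\,dt$. This concave function equals $y$ on $[0,1]$ and $3/2$ on $[2,\infty)$. For $0\le i\le J:=\lceil\log_4m\rceil$, define

$$t_i=2^{i+1}/m,\qquad b_i=2^{1-i},\qquad y_i(t)=\min(t,t_i)-\min(t,t_{i-1}),$$

with $t_{-1}=0$. The functions $y_i$ cut a weight into layers, and $b_i$ is a soft budget for layer $i$. For a nonnegative vector $\mathbf x$, put

$$X_i(\mathbf x)=\sum_k y_i(x_k),\qquad T(\mathbf x)=\sum_{i=0}^J b_i\,\Lambda\big(X_i(\mathbf x)/b_i\big).$$

The bound and its estimator are

$$G(w)=\frac23\int_0^\infty\Big[\Lambda\big(T(sw/K)\big)-\Lambda(s)\Big]\frac{ds}{s},\qquad g=\sum_k\big(G(w)-G(w^{(k)})-v_k\big)h_k . \tag{7}$$

Here $w^{(k)}$ is $w$ with $w_k$ set to zero, and $v_k=\partial G/\partial\ell_k$. The control variate is the deletion rule of high-ESS OVIS [1], and it needs no auxiliary particles.

**Theorem 4 (variance control in every model).** *$G$ is a monotone $C^1$ bound with $\mathcal L_n\le\mathcal L_G\le\mathcal L_K$. It equals $\log\hat Z$ on every sample with $\mathrm{ESS}\ge m$. The estimator (7) is unbiased, and for an absolute constant $C$,*

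$$\operatorname{tr}\operatorname{Cov}[g]\le\frac Cm\,\mathbb E\Big[(1+R)^2\max_k\|h_k\|^2\Big],\qquad R=\max_k\ell_k-\min_k\ell_k .$$

The guarantee involves the log-weights only, and requires no higher moments of the weights.

**Theorem 5 (matching lower bound).** *Let $F$ be a $C^1$ bound, not necessarily convex or monotone, with $\mathcal L_F\ge\mathcal L_n$ on all two-state models, where $n\ge2$. Suppose one $N$-particle black-box estimator is unbiased on all finite models with a scalar score. Suppose also that its variance is at most $V(1+R)^2$ whenever $|h|\le1$ and the model's log-weights lie in an interval of length $R$. Then*

$$V\ge\frac{n}{23N}.$$

Theorem 4 achieves $V=Cn/N$ with $N=K$. The proofs are in Appendices D and E.

## 5 Related Work

The closest work is [1] and its rigorous development in [5]. The latter proves the $\sqrt K$ rate, notes that degenerate weights can postpone it to prohibitive values of $K$, and designs control variates for tempered bounds. Weight collapse for Rényi bounds is analyzed in [7]. The effect of high dimension or a poor proposal on particular pathwise estimators is studied in [8, 9, 10]. These papers work with specified families of objectives and estimators, whereas Theorems 1, 2 and 5 optimize over both.

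Splitting particles into groups was proposed in [3] and refined with U-statistics in [11]. By (11) below, groups of size $n$ have limiting cost at most $n$. So (5) also shows that splitting is within a logarithmic factor of optimal in the Gaussian model.

Our variance floor is a Cramér–Rao argument. Hoeffding [12] characterized symmetric unbiased estimators of zero under moment constraints, which explains why leave-one-out control variates are natural in the black-box class. The minimizer in (2) is an isotonic regression of a quadratic. Up to a constant, (4) is an empirical spectral risk measure [14]. Rank-based weights were used for variational inference in [13], and the $L^2$ convergence of rank scores is classical [17].

The layers in (7) extend weight truncation [16]. Levy et al. [15] study objectives maximized over a $\chi^2$ ball, which amounts to an ESS constraint, and show that their minibatch gradient variance need not decay. We borrow their device for penalized objectives: combining the Efron–Stein inequality with the fact that deleting one particle raises all other coefficients. Score function estimators also require control of second differences, which the soft budgets provide.

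## 6 Numerical Illustration

The table evaluates the closed-form limiting costs. The ELBO has limiting cost 1.

| $c$ | Gain $a$ | Comparable IWAE size $n$ | Optimal cost $W(a)$ | Rényi cost $W_{\mathrm R}(a)$ |
|---|---|---|---|---|
| 0 | 1.05 | about 4 | 1.62 | 19 |
| 1 | 1.67 | about 13 | 3.22 | $6\times10^3$ |
| 2 | 2.44 | about 84 | 12.7 | $1\times10^9$ |

These are limits as $K\to\infty$, and they should not be read as measurements at small $K$. We report no training experiments.

## 7 Conclusion

In the Gaussian model with degenerate weights, the best convex monotone bound as tight as $\mathcal L_n$ has a limiting black-box directional SNR of order $\sqrt{K\log n/n}$. Rank weighting attains the exact constant, while tempering loses a factor $n^{7+o(1)}$ in cost. For general models, layered truncation gives an order-optimal worst-case variance without changing IWAE at high ESS. We have not optimized the constant in Theorem 4, and the effect of these bounds on trained models remains to be tested.

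## References

[1] V. Liévin, A. Dittadi, A. Christensen, O. Winther. Optimal variance control of the score function gradient estimator for importance weighted bounds. NeurIPS, 2020.

[2] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

[3] T. Rainforth et al. Tighter variational bounds are not necessarily better. ICML, 2018.

[4] A. Mnih, D. Rezende. Variational inference for Monte Carlo objectives. ICML, 2016.

[5] K. Daudel, M.-N. Tran, C. Zhang. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412, 2026.

[6] Y. Li, R. Turner. Rényi divergence variational inference. NeurIPS, 2016.

[7] K. Daudel, J. Benton, Y. Shi, A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. JMLR, 2023.

[8] K. Daudel, F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

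[9] T. Geffner, J. Domke. On the difficulty of unbiased alpha divergence minimization. ICML, 2021.

[10] D. Andrade. Annealed adaptive Rényi divergence for high-dimensional variational inference. arXiv:2612.19714, 2026.

[11] J. Burroni, K. Takatsu, J. Domke, D. Sheldon. U-statistics for importance-weighted variational inference. TMLR, 2023.

[12] W. Hoeffding. Some incomplete and boundedly complete families of distributions. Annals of Statistics 5, 1977.

[13] D. Wang, H. Liu, Q. Liu. Variational inference with tail-adaptive f-divergence. NeurIPS, 2018.

[14] C. Acerbi. Spectral measures of risk. Journal of Banking and Finance 26, 2002.

[15] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.

[16] E. Ionides. Truncated importance sampling. Journal of Computational and Graphical Statistics 17, 2008.

[17] J. Hájek, Z. Šidák. *Theory of Rank Tests*. 1967.

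[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. 2013.

## A Variance of Black-Box Estimators

We use two standard inequalities [18].

- **Gaussian Poincaré:** $\operatorname{Var}f(\xi)\le\mathbb Ef'(\xi)^2$ for locally absolutely continuous $f$.
- **Efron–Stein:** for a function $g$ of independent particles, $\operatorname{tr}\operatorname{Cov}[g]\le\sum_j\mathbb E\|g-g^{(j)}\|^2$ whenever $g^{(j)}$ does not depend on particle $j$.

**A general floor.** In this paragraph $(\ell,h)$ denotes a single pair. Put $u(y)=\sum_k\mathbb E[d_k\mid\ell_k=y]$. This function depends only on $F$ and the law of $\ell$, and (1) equals $\mathbb E[u(\ell)h]$.

Let $\zeta(\ell,h)$ be bounded, with $\mathbb E[\zeta\mid\ell]=0$ and $\mathbb E[\zeta h]=0$. For small $\eta$, reweighting by $1+\eta\zeta$ is admissible and leaves $u$ unchanged. Unbiasedness gives

$$\mathbb E\Big[g\prod_{k\le N}(1+\eta\zeta_k)\Big]=\mathbb E[uh]+\eta\,\mathbb E[u\zeta h].$$

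Compare the coefficients of $\eta$ and apply Cauchy–Schwarz. For a unit vector $e$, with $g_e=e^\top g$ and $h_e=e^\top h$, this yields

$$\operatorname{Var}g_e\ge\frac{(\mathbb E[u\zeta h_e])^2}{N\,\mathbb E\zeta^2}. \tag{8}$$

**Gaussian model.** Regard $u$ as a function of $\xi$, and define

$$r(y)=\sum_k\mathbb E[v_k\mid\xi_k=y],\qquad \psi(y)=\sigma^{-1}\sum_k\mathbb E[F\mid\xi_k=y].$$

Then $\psi'=r$ almost everywhere, and

$$u=\sigma\psi-r,\qquad \mathbb Er=1,\qquad \mathbb E[r\xi]=\Delta'(\sigma),\qquad \mathbb E[u\xi]=\sigma-\Delta'(\sigma). \tag{9}$$

The last identity is Gaussian integration by parts. The gradient is $\mathbb E[u\xi]\,(\mu-\phi)/\sigma$.

For $e\perp\mu-\phi$, take $\zeta=f(\xi)\chi(h_e)$, with $f$ bounded and centered and $\chi$ bounded and odd. Independence gives both conditions on $\zeta$. Let $f\to u-\mathbb Eu$ and $\chi(h_e)\to h_e$ in $L^2$. Then (8) gives

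$$\mathbb Eg_e^2\ge\operatorname{Var}(u)/N. \tag{10}$$

For $\mathrm{OVIS}_{\mathrm{MC}}$, the coefficients $d_k-c_k$ are independent of all the orthogonal score components. Writing $\operatorname{Var}_k$ for variance over particle $k$,

$$\mathbb Eg_e^2=\Big(1+\frac1S\Big)\sum_k\mathbb E\operatorname{Var}_k(d_k)\le\Big(1+\frac1S\Big)(\sigma+1)^2\,\mathbb E\|v\|^2 . \tag{11}$$

The inequality follows from Poincaré applied to $F$ and the triangle inequality in $L^2$.

## B The Cost Function and the SNR Ceiling

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Solution of (2).** Fix $c$ and define $a$ by (3). Put $\lambda=A_c-2c$ and $Q(y)=(y-c)^2+A_c(y-c)$. The choice of $A_c$ gives $\mathbb E[Q\mathbf 1\{\xi\le c\}]=0$. Hence $\mathbb EQ=\mathbb E\psi_c$. Also $Q(y)-\mathbb EQ=y^2-1+\lambda y$. Define

$$\tau(y)=\varphi(y)^{-1}\,\mathbb E\big[(\psi_c(\xi)-\mathbb E\psi_c)\mathbf 1\{\xi>y\}\big].$$

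Since $\psi_c$ is nondecreasing, $\tau\ge0$. The same expression with $Q$ in place of $\psi_c$ equals $y+\lambda$. Therefore

$$\varphi(y)\big(\tau(y)-y-\lambda\big)=-\mathbb E[Q\mathbf 1\{y<\xi\le c\}].$$

On $(-\infty,c)$, the function $Q$ is first positive and then negative, with Gaussian integral zero. It follows that

$$\tau(y)\ge y+\lambda,\quad\text{with equality for }y\ge c. \tag{12}$$

In particular, $c+\lambda\ge0$, so $a+\lambda\ge a-c>0$.

For square-integrable $\psi$ feasible in (2), Fubini's theorem gives

$$\operatorname{Cov}(\psi,\psi_c)=\mathbb E[\psi'\tau]\ge a+\lambda.$$

Equality holds for $\psi=\psi_c/\mathbb E\psi_c'$, which also gives equality in Cauchy–Schwarz. Thus

$$W(a)=\frac{(a+\lambda)^2}{\operatorname{Var}\psi_c}=\frac{a+\lambda}{\mathbb E\psi_c'}. \tag{13}$$

With $M_j=\mathbb E(\xi-c)_+^j$, we have

$$a=\frac{2\bar\Phi(c)+A_c\varphi(c)}{2M_1+A_c\bar\Phi(c)}.$$

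This is continuous in $c$ and exceeds $c$. It lies between $\bar\Phi(c)/M_1$ and $\varphi(c)/\bar\Phi(c)$, both of which vanish as $c\to-\infty$. So every $a>0$ occurs. By (2), $W$ is nondecreasing and convex, hence continuous.

**Asymptotics.** As $c\to\infty$, we have $A_c-c\sim1/c$, $M_1\sim\bar\Phi(c)/c$ and $M_2\sim2\bar\Phi(c)/c^2$. Hence

$$a-c=\frac{2M_2+A_cM_1}{2M_1+A_c\bar\Phi(c)}\sim\frac1c,\qquad W(a)\sim\frac{2}{c^2\bar\Phi(c)}\sim\frac{2}{e\,a^2\bar\Phi(a)} .$$

The classical expansion of the expected Gaussian maximum gives $a_n^2\sim2\log n$ and $n\bar\Phi(a_n)\to e^{-\gamma_E}$. This proves (5).

**Proof of Theorem 1.** Choose $c$ corresponding to $a$, and let $B=2\sqrt{\log K}$. Monotonicity gives $0\le r\le K$ and

$$c<a\le\Delta'(\sigma)\le\mathbb E\max_k\xi_k\le B.$$

By (9), the gradient is nonzero and has norm at most $\sigma$.

The function $\psi_c-\mathbb E\psi_c$ is negative below $c$ and equals $y\tau(y)-1$ above $c$. It is therefore at most $B\tau(y)+(y-B)_+(y+\lambda)$ everywhere. Using (9) and (12),

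$$\operatorname{Cov}(u,\psi_c)=\sigma\mathbb E[r\tau]-\mathbb E[r(\psi_c-\mathbb E\psi_c)]\ge(\sigma-B)(a+\lambda)-K\,\mathbb E[(\xi-B)_+(\xi+\lambda)].$$

We now bound the last term. The Gaussian mean excess $\mathbb E[\xi-y\mid\xi>y]$ decreases in $y$. For $y>0$, the standard Mills ratio bounds place it between $1/(y+2/y)$ and $1/y$. Since $\psi_c'$ is nondecreasing and $B^2\ge2$,

$$a+\lambda\ge a-c\ge\mathbb E[\xi-c\mid\xi>c]\ge1/(2B).$$

We also have $\mathbb E(\xi-B)_+\le\bar\Phi(B)$ and $\mathbb E[\xi(\xi-B)_+]=\bar\Phi(B)$. Using $\xi+\lambda\le\xi+(a+\lambda)$,

$$K\,\mathbb E[(\xi-B)_+(\xi+\lambda)]\le K\bar\Phi(B)(1+2B)(a+\lambda)\le3K\varphi(B)(a+\lambda)\le a+\lambda .$$

Cauchy–Schwarz and (13) give $\operatorname{Var}u\ge(\sigma-B-1)^2W(a)$. Summing (10) over $D-1$ orthogonal directions proves the ceiling.

If $F$ is convex, then $\Delta$ is convex with $\Delta(0)\le0$. Hence $\Delta'(\sigma)\ge\Delta(\sigma)/\sigma$, which proves the last claim. ∎

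## C Attaining the Ceiling

**A limit formula.** Consider symmetric monotone bounds in the regime of Theorem 2. Suppose $Kv_1\to\psi_\infty'(\xi_1)$ in $L^2$. Poincaré in the variable $\xi_1$ gives

$$\mathbb E\operatorname{Var}_1\big(KF/\sigma-\psi_\infty(\xi_1)\big)\le\mathbb E\big(Kv_1-\psi_\infty'(\xi_1)\big)^2\to0 .$$

Since $Kv_1/\sigma\to0$ in $L^2$, the left side also vanishes with $d_1$ in place of $F$. Averaging over the other particles is an $L^2$ contraction, so

$$K^2\sigma^{-2}\,\mathbb E\operatorname{Var}_1d_1\to\operatorname{Var}\psi_\infty,\qquad \sigma^{-2}\operatorname{Var}u\to\operatorname{Var}\psi_\infty .$$

The gradient norm is asymptotic to $\sigma$. By (10) and (11), both the least black-box cost and the cost of $\mathrm{OVIS}_{\mathrm{MC}}$ tend to $\operatorname{Var}\psi_\infty$.

**Proof of Theorem 2, part 1.** Theorem 1 gives the lower bound on cost. For the upper bound, fix $a'>a$ and choose $c$ corresponding to $a'$.

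For (4), $v_1=\omega_j$, where $j$ is the rank of $\xi_1$. The law of large numbers gives $Kv_1\to r_c(\xi_1)$ almost surely. Jensen's inequality gives $\mathbb E(Kv_1)^2=K\sum_j\omega_j^2\le\mathbb Er_c^2$. Together, these facts imply convergence in $L^2$. The cost therefore tends to $W(a')$.

The gain is $\sigma\mathbb E[Kv_1\xi_1]-\sum_j\omega_j\log(K\omega_j)$. The last sum lies in $[0,\log\mathbb Er_c^2]$, so the gain is $(a'+o(1))\sigma$. Let $a'\downarrow a$.

**Proof of Theorem 2, part 2.** Put $\beta=(1-\alpha)\sigma$ and $H=K^{-1}\sum_k e^{\beta\xi_k}$. The gain is $(\sigma/\beta)\,\mathbb E\log H\le\sigma\beta/2$, so a gain of $a\sigma$ requires $\beta\ge2a$.

Suppose $\beta\to\beta_0\in[2a,\infty)$ along a subsequence. With $\bar\xi$ the sample mean, we have $Kv_1\le e^{\beta(\xi_1-\bar\xi)}$ and $\beta\bar\xi\le\log H\le H$. These bounds give uniform integrability. Hence $Kv_1\to e^{\beta_0\xi_1-\beta_0^2/2}$ in $L^2$, the slope tends to $\beta_0$, and $\Delta/\sigma\to\beta_0/2$.

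By the limit formula, the least cost tends to $(e^{\beta_0^2}-1)/\beta_0^2$. This increases with $\beta_0$, and every $\beta_0>2a$ is eventually feasible.

Finally, suppose $\beta\to\infty$. At fixed $K$ the slope is nondecreasing in $\beta$, so the finite case shows that it diverges. Theorem 1 then forces the cost to diverge. ∎

**Proof of Corollary 3.** Rescale the logits so that the score coordinates have unit variance. Then $\ell=\mathcal L_1+\sigma\xi$, where $\xi=\mathbf 1^\top h/\sqrt D$.

Let $\nu$ be the sample variance of the coordinates of $h$, with denominator $D-1$. It is a uniformly bounded function of $\xi$ and tends to one in probability. For a unit vector $e\perp\mathbf 1$, exchangeability gives $\mathbb E[h_e\mid\xi]=0$ and $\mathbb E[h_eh\mid\xi]=\nu e$. In particular, the gradient is parallel to $\mathbf 1$.

Apply (8) with $\zeta=(u-u_0)h_e$, where $u_0=\mathbb E[u\nu]/\mathbb E\nu$. This gives

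$$\mathbb Eg_e^2\ge\mathbb E[(u-u_0)^2\nu]/N.$$

The functions $f_D(y)=(F(\sigma y)-F(0))/\sigma$ are 1-Lipschitz in the maximum norm. Every subsequence thus has a further subsequence converging locally uniformly to some $f$. This limit is convex and monotone, commutes with shifts, and has $f(0)=0$.

Let $\psi(y)=\sum_k\mathbb E[f\mid\xi_k=y]$ for Gaussian inputs. The Bernoulli sums are uniformly sub-Gaussian, and $0\le r\le K$. The central limit theorem therefore gives

$$\mathbb Ef\ge a,\qquad \mathbb E[u\xi]/\sigma\to\mathbb E[\xi\psi]=1,\qquad \mathbb E[(u-u_0)^2\nu]/\sigma^2\to\operatorname{Var}\psi .$$

Convexity gives $\mathbb E[\xi\psi']\ge\mathbb Ef$, so $\psi$ is feasible in (2). This proves the ceiling.

For attainment, average $F_c(\ell-U)$ over $U$ uniform on $[0,1]^K$. The result is a convex monotone $C^1$ bound within 1 of $F_c$. Its $\mathrm{OVIS}_{\mathrm{MC}}$ noise in each orthogonal direction is $\sum_k\mathbb E[(d_k-c_k)^2\nu_k]$. For fixed $K$ and $S$, its normalized gain, signal and noise have the same limits as those of $F_c$ in the Gaussian model as $\sigma\to\infty$. The proof of Theorem 2 now applies. ∎

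**The bound (6).** Let $\hat s^2=K^{-1}\sum_k(\ell_k-\bar\ell)^2$. On the first branch, $\|v\|^2=(1+a^2)/K$. On the second, $\|v\|^2\le1$.

Since $\log\hat Z\ge\max_k\ell_k-\log K$, for large $K$ the second branch requires either $\max_k\xi_k\le\sqrt{\log K}$ or $\sum_k\xi_k^2>2K$. The probability of this decays faster than any power of $K$. Hence $\Delta/\sigma\to a$, $\Delta'\to a$ and $K\,\mathbb E\|v\|^2\to1+a^2$. Equations (9) and (11) give the stated cost.

## D Variance of the Layered Bound

We prove Theorem 4. Put $\mathbf x=w/K$ and regard $\Gamma=\Lambda(T)$ as a function of the layer totals $X_i$. Its partial derivatives are

$$\Gamma_i=\Lambda'(T)\,\Lambda'(X_i/b_i)\in[0,1].$$

We use $t_ib_i=4/m$, $t_i\le4b_i$, $t_J\ge2/\sqrt m$ and $\sum_ib_i\le4$.

Let $s_*=t_0/\min_kx_k$. For $s\ge s_*$ we have $X_0(s\mathbf x)\ge2$, and hence $\Gamma=3/2$. This remains true after deleting two particles, because $K-2\ge m$. The integrand of (7) is bounded near zero, so all integrals below converge.

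**Tightness.** Frullani's identity states that

$$\frac23\int_0^\infty[\Lambda(ts)-\Lambda(s)]\frac{ds}{s}=\log t\qquad(t>0).$$

It gives $G(tw)=G(w)+\log t$. Since $T(\mathbf x)\le\sum_kx_k$, it also gives $G\le\log\hat Z$.

Let $\pi$ be a positive probability vector with $\|\pi\|^2\le1/m$, and suppose $0\le\mathbf x'\le2\pi$. Then $x_k'\le t_J$ and $X_0(\mathbf x')\le b_0$. For $i\ge1$,

$$X_i(\mathbf x')\le\sum_k(x_k'-t_{i-1})_+\le\frac{\|\mathbf x'\|^2}{4t_{i-1}}\le b_i .$$

Thus $T(\mathbf x')=\sum_kx_k'$. Take $x_k'=\min(sx_k,2\pi_k)$. Monotonicity of $T$ and concavity of $\Lambda$ yield

$$\Lambda(T(s\mathbf x))\ge\sum_k\pi_k\Lambda(sx_k/\pi_k).$$

Integrating gives $G\ge\sum_k\pi_k\log(x_k/\pi_k)$.

If $\mathrm{ESS}\ge m$, the choice $\pi\propto w$ shows that $G=\log\hat Z$. In general, split the particles into $m$ groups of size $n$, and distribute mass $1/m$ within each group in proportion to $w$. This choice gives $\mathcal L_G\ge\mathcal L_n$.

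**First derivatives.** Differentiation gives $v_k=\sum_iv_{ik}$, where

$$v_{ik}=\frac23\int_0^{s_*}\Gamma_i\,x_k\,y_i'(sx_k)\,ds\ge0.$$

Dominated convergence justifies this formula and shows that $G$ is $C^1$.

We have $v_{ik}\le t_i$ and $\sum_kv_{ik}\le\frac23\int_0^\infty\Lambda'(X/b_i)\,dX=b_i$. Hence $\sum_kv_{ik}^2\le4/m$. A layer $i\ge1$ contributes only if $t_{i-1}<t_0e^R$, so at most $2(1+R)$ layers contribute. Therefore

$$\|v\|\le4(1+R)/\sqrt m. \tag{14}$$

Write $\delta_jf=f(w)-f(w^{(j)})$. Deleting particle $j$ can only raise each $\Gamma_i$, and hence each $v_k$ with $k\ne j$. The coefficients sum to one before and after deletion, so

$$\sum_{k\ne j}|\delta_jv_k|=v_j. \tag{15}$$

**Second differences.** Fix $s$ and write $y_{ik}=y_i(sx_k)$. Call layer $i$ *active* if $X_i\le10b_i$. An inactive layer stays above $2b_i$ after two deletions, so it contributes to no first or second difference. With $X=(X_i)_i$,

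$$\delta_j\Gamma=\int_0^1\sum_{i\text{ active}}y_{ij}\,\Gamma_i(X-\eta y_{\cdot j})\,d\eta .$$

The function $\Lambda'$ is 1-Lipschitz. Deleting particle $k$ therefore changes $\Gamma_i$ in this integral by at most

$$\sum_{i'\text{ active}}y_{i'k}+y_{ik}/b_i.$$

These changes sum over $k$ to at most $40+10$. Integrating over $s$ gives

$$|\delta_jG|+\sum_{k\ne j}|\delta_j\delta_kG|\le34\,Y_j,\qquad Y_j=\int_0^{s_*}\sum_{i\text{ active}}y_{ij}\,\frac{ds}{s}. \tag{16}$$

We bound $\|Y\|$ by Minkowski's inequality, treating layer zero separately.

When layer zero is active, $\|y_{0\cdot}\|^2\le t_0X_0\le40/m$. For $s\le t_0/\max_kx_k$ we have $y_{0\cdot}=s\mathbf x$. The active part of this range is an interval $(0,s']$, which contributes $\|s'\mathbf x\|\le\sqrt{40/m}$. The rest of $(0,s_*]$ has logarithmic length $R$. Layer zero thus contributes at most $(1+R)\sqrt{40/m}$.

In layer $i\ge1$, substitute $s=t_{i-1}\rho$ and put

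$$\kappa(\rho)=\sum_k\min\{(\rho x_k-1)_+,1\}.$$

Then $X_i=t_{i-1}\kappa$ and $\|y_{i\cdot}\|\le t_{i-1}\sqrt\kappa$. The layer is active exactly when $t_{i-1}\sqrt\kappa\le\sqrt{20/m}$.

The function $\kappa$ does not depend on $i$. At fixed $\rho$, the bounds for the active layers therefore form a geometric series with sum at most $2\sqrt{20/m}$. Only $1/\max_kx_k<\rho\le1/\min_kx_k$ contributes, and this range has logarithmic length $R$. Adding layer zero,

$$\|Y\|\le16(1+R)/\sqrt m. \tag{17}$$

**Conclusion.** The estimator is unbiased because $G(w^{(k)})$ is independent of $h_k$. Let $g^{(j)}$ be (7) computed after deleting particle $j$. Then

$$g-g^{(j)}=(\delta_jG-v_j)h_j+\sum_{k\ne j}(\delta_j\delta_kG-\delta_jv_k)h_k.$$

By (15) and (16), its norm is at most $(34Y_j+2v_j)\max_k\|h_k\|$. The Efron–Stein inequality, (14) and (17) complete the proof. ∎

## E The Worst-Case Lower Bound

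We prove Theorem 5. Take two latent states with joint densities $p(x,0)=1$ and $p(x,1)=e^M$, where $M>0$. Let the proposal give probability $\epsilon\in(0,1/n]$ to state 1. Both log-weights lie in $[0,M+\log(1/\epsilon)]$.

As $\epsilon\to0$, the Lipschitz property gives $\mathcal L_F\to F(0)\le0$.

At $\epsilon=1/n$, the average of $n$ weights is always at least one. It is at least $e^M$ whenever state 1 is drawn. Hence $\mathcal L_F\ge\mathcal L_n\ge(1-1/e)M\ge0.6M$.

Fix $\epsilon$ and let $f(z)=\partial_\epsilon\log q(z)$. Then

$$\mathbb Ef=0,\qquad \mathbb Ef^2=\frac{1}{\epsilon(1-\epsilon)}\le\frac2\epsilon,\qquad \partial_\epsilon\mathcal L_F=\mathbb E[uf].$$

Append to the latent state an independent sign $h$ that is fair under both $p$ and $q$. This leaves the weights unchanged, and $h$ is the score of a proposal parameter that tilts the sign. Apply (8) to this four-state model with $\zeta=fh$. The variance assumption gives

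$$|\partial_\epsilon\mathcal L_F|\le\sqrt{2NV/\epsilon}\;\big(1+M+\log(1/\epsilon)\big).$$

Integrate over $0<\epsilon\le1/n$, divide by $M$, and let $M\to\infty$. We obtain $0.6\le2\sqrt{2NV/n}$, and therefore $V\ge n/(23N)$. ∎
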